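# Limits of Fixed Preconditioning: The ℓ₁ Subproblem Is Complete for Parallel Time √κ under Quasi-Polynomial Reductions

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned proximal methods for $\ell_1$-regularized learning repeatedly solve a Lasso subproblem whose matrix $M$ is fixed in advance. FISTA solves it to constant accuracy in $O(\sqrt\kappa)$ steps, where $\kappa$ is the condition number of $M$. Oracle lower bounds cannot tell whether this is necessary, because $M$ and the regularizer are both known.

In this paper, we show that one such solve can evaluate any Boolean circuit of size $S$ and depth $D$. The matrix does not depend on the input of the circuit, $\kappa\le D^2\,\mathrm{polylog}\,S$, and the dimension is quasi-polynomial in $S$. A second reduction captures the full rate $\sqrt\kappa\log(1/\varepsilon)$.

It follows that, for solvers of quasi-polynomial size and up to polylogarithmic factors, the best exponent of $\kappa$ in the parallel time of the Lasso is either $1/2$ or $0$. It is $1/2$, even with randomization and unlimited preprocessing of $M$, unless every problem in $\mathsf P$ has circuits of quasi-polynomial size and arbitrarily small polynomial depth. These results concern parallel time, not total work.

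## 1. Introduction

Many learning tasks lead to an objective of the form

$$F(x)=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),$$

where the average is smooth and strongly convex, and the regularizer $\psi$ is convex but possibly nonsmooth. Liu, Feng and Yin (2019) speed up SVRG and Katyusha X on ill-conditioned problems by taking every proximal step in the metric of one fixed matrix $M\succ0$. For $\psi=\|\cdot\|_1$, such a step is, after scaling, the Lasso problem

$$\min_{x\in\mathbb R^d}\ \Psi(x)=\tfrac12x^TMx-\langle g,x\rangle+\|x\|_1,\qquad I\preceq M\preceq\kappa I. \tag{1.1}$$

They solve it inexactly by a fixed number $p$ of simple steps. For a step that starts at $0$, their analysis requires an output $x$ with

$$0\in\partial\Psi(x)+Me,\qquad \|e\|_M\le c\,\|x\|_M,\qquad c\le\tfrac18 . \tag{1.2}$$

Restarted FISTA achieves this with $p$ of order $\sqrt\kappa$, up to a logarithm. The ill-conditioning has thus moved from the outer loop to the inner loop.

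One may hope to remove it from there as well. Only $g$ changes between subproblems, so $M$ can be inverted, factored, or used to train a solver. If the $\ell_1$ term is absent, a stored inverse gives $p=1$. We ask whether any preprocessing, combined with any kind of simple step, beats $\sqrt\kappa$ when the $\ell_1$ term is present.

### 1.1. Related Work

The optimality of the rate $\sqrt\kappa\log(1/\varepsilon)$ goes back to Nemirovski and Yudin (1983). It has been extended to second-order oracles (Arjevani and Shamir, 2017) and to randomized matrix-vector algorithms (Braverman et al., 2020; Dereziński et al., 2026; Shamir, 2026). These proofs hide the objective from the algorithm. They give no bound when $M$ is known, and the quadratic instances among them are then solved by one multiplication with $M^{-1}$.

Several methods do exploit knowledge of $M$. These include formulas for diagonal plus rank-one matrices (Becker and Fadili, 2012), semismooth Newton methods (Li et al., 2018), and networks trained for a fixed matrix (Gregor and LeCun, 2010).

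Outside the oracle model, linear programming is $\mathsf P$-complete (Dobkin et al., 1979), and so is its approximation (Serna, 1991). The work closest to ours is that of Kalai, Raz and Regev (2016). Using the no-signaling proofs of Kalai, Raz and Rothblum (2014), they show that approximate linear programming over a fixed polyhedron is $\mathsf P$-hard under quasi-polynomial reductions. Results of this kind are evidence against polylogarithmic parallel time, but they do not identify a convergence rate. For that, the reduction must lose almost nothing in the Euclidean condition number, however wide the circuit is.

We borrow the following ideas.

- Local marginals as variables come from Sherali and Adams (1990). Tracking the event that a random sample of an encoded layer is correct comes from Kalai, Raz and Rothblum (2014).
- Our polynomial tables follow Lund et al. (1992), Trevisan and Vadhan (2007), and Goldwasser et al. (2008).
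- Harrow, Hassidim and Lloyd (2009) encode a quantum circuit in a linear system and apply a hypothetical speedup repeatedly. We use the same repetition argument.
- Realizing a feedforward computation by geometrically weighted energies appears in Xie and Seung (2003).

The main new ingredient is Lemma 3, an error bound in the Euclidean norm that loses only polylogarithmic factors.

### 1.2. Our Contributions

1. We reduce the evaluation of a circuit of size $S$ and depth $D$ to one constant-accuracy solve of (1.1). The matrix is fixed, $\kappa\le D^2\,\mathrm{polylog}\,S$, and the dimension is quasi-polynomial in $S$ (Theorem 1). FISTA gives the matching reduction in the other direction.
2. For every $\kappa\ge3$, we give such a reduction with $\log(1/\varepsilon)\le(1+D/\sqrt\kappa)\,\mathrm{polylog}\,S$ (Theorem 2).
3. For circuits of quasi-polynomial size, and up to polylogarithmic factors in depth, we show that a polynomial improvement on FISTA's depth is equivalent to a polynomial parallel speedup of all computation (Theorem 3).
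4. Under a sequentiality assumption on $\mathsf P$, we conclude that $p=\kappa^{1/2-\delta}$ steps cannot guarantee (1.2) if each step has polylogarithmic depth and quasi-polynomial size (Corollary 1). Such steps include linear solves, Newton steps and learned layers.

The first three results are unconditional.

## 2. Preliminaries and Assumptions

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|x\|_M^2=x^TMx$, and $\mathbf 1$ for the all-ones vector. We abbreviate

$$\mathrm{pl}(S)=(\log S)^{O(1)},\qquad \mathrm{qp}(S)=2^{\mathrm{pl}(S)}.$$

Hidden constants may depend on exponents fixed in a statement, but never on the instance. Note that $\mathrm{pl}(\mathrm{qp}(S))=\mathrm{pl}(S)$. A *$\beta$-bit number* is an integer multiple of $2^{-\beta}$ of magnitude at most $2^\beta$.

Let $x^\star$ minimize (1.1), and let $\Psi^\star=\Psi(x^\star)$. Since $g-Mx^\star\in\partial\|x^\star\|_1$, we have

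$$\Psi(0)-\Psi^\star=|\Psi^\star|=\tfrac12\|x^\star\|_M^2. \tag{2.1}$$

**Definition 1.** For $\varepsilon\in(0,\frac12]$, a point $x$ is an *$\varepsilon$-solution* of (1.1) if $\Psi(x)-\Psi^\star\le\varepsilon|\Psi^\star|$. When $M$ and $g$ have $\beta$-bit entries, we put $N=d+\beta+\kappa+\log_2(1/\varepsilon)$ and write $\tilde O(h)$ for $h\cdot\mathrm{pl}(N)$.

**Definition 2.** A *circuit* is an acyclic network of two-input NAND gates. Its *size* $S$ counts inputs and gates. Its *depth* $D$, or parallel time, is the length of its longest path. We always take $S\ge4$ and $D\ge1$.

**Definition 3.** A *solver* is a family of circuits of size $\mathrm{qp}(N)$, one for each $(d,\beta,\kappa,\varepsilon)$, that map $(M,g)$ to an $\varepsilon$-solution in fixed-point format.

A *solver with preprocessing* has the same size bound, but its circuit may depend on $M$ in an arbitrary way. It may also read random bits, and need only succeed with probability $2/3$ for each $g$.

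**Definition 4.** A *parallel iterator* starts from $g$ and updates a state by a sequence of circuits, each of size $\mathrm{qp}(N)$ and depth $\mathrm{pl}(N)$. These circuits may be randomized and may depend arbitrarily on $M$ and on the step number.

Matrix products, thresholding, sorting and ReLU layers are allowed steps. So is solving any linear system assembled from the state (Csanky, 1976). A sequential sweep of proximal coordinate descent is not known to be one.

The following assumption is used only in Corollary 1.

**Assumption 1.** There are a language in $\mathsf P$ and a constant $c>0$ such that the language is not decided, on inputs of length $\nu$, by circuits of size $\mathrm{qp}(\nu)$ and depth $O(\nu^c)$.

**Remark 1.**

1. Assumptions of this type underlie time-lock puzzles and verifiable delay functions (Bitansky et al., 2016; Boneh et al., 2018). Ours is the version for nonuniform circuits of quasi-polynomial size.
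2. Some assumption is unavoidable at present. By Lemma 1 below, an unconditional depth lower bound $\kappa^{\Omega(1)}$ would separate polynomial-size circuits from those of polylogarithmic depth.

The standard upper bound takes the following form.

**Lemma 1.** *There is a solver of size $N^{O(1)}$ and depth $\tilde O(\sqrt\kappa\log(1/\varepsilon))$.*

For $M\succeq I$, we will also use the map

$$\Phi_M(b)=\arg\min_{x\ge0}\ \tfrac12x^TMx-\langle b,x\rangle .$$

It is positively homogeneous and $1$-Lipschitz. The point $x=\Phi_M(b)$ is characterized by $x\ge0$, $Mx-b\ge0$ and $\langle x,Mx-b\rangle=0$.

## 3. Proposed Construction

Fix a circuit $C$ of size $S$ and depth $D$, with input $\xi$ and one output bit. Let $m=\lceil\log_2S\rceil$. The idea is as follows.

1. A convex program with one variable per gate lets errors double at every level. It therefore needs exponentially small tolerances.
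2. We instead encode each level by a polynomial, and introduce nonnegative weights for the possible answers to short lists of queries.
3. A quadratic penalty makes these weights approximately consistent. The weight of the correct answers then passes from one level to the next with coefficient exactly one, up to an additive error. The program behaves like a path of length about $D$, whose condition number is about $D^2$.

**Tables.** Let $q$ be the least power of $4$ with $q\ge5m+2$. Set

$$Z=\mathbb F_q^{3m},\qquad L=10m+2,\qquad J=(2m+1)D+1.$$

**Lemma 2.** *There are maps $w_{j,i}:Z^2\to Z$ and $\varphi_j:Z\times\mathbb F_q^L\to\mathbb F_q$, for $0\le j<J$ and $1\le i\le L$, that depend only on $C$ and have the following property. Every input $\xi$ determines tables $P_0,\dots,P_J:Z\to\mathbb F_q$ such that:*

1. *Each bit of each entry of $P_0$ is a fixed parity of bits of $\xi$, and $P_J\equiv C(\xi)$.*
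2. *For all $z,h\in Z$,*
$$P_{j+1}(z)=\varphi_j\big(z,P_j(w_{j,1}(z,h)),\dots,P_j(w_{j,L}(z,h))\big).$$
3. *For all $j,i,z$, the map $h\mapsto w_{j,i}(z,h)$ is a bijection of $Z$.*

**Views.** A *cell* of table $j$ is a point of $Z$ labeled by $j$. A *view* is a probability distribution on tuples of cells of a fixed length. The positions in a tuple are called *slots*.

Let $k=c_0m^2$, where $c_0$ is a sufficiently large absolute integer constant. For $0\le j<J$, step $j$ has two kinds of views.

- $U_j(s,t)$, for $0\le s,t\le k$ with $s+t\ge1$, consists of $s$ uniform cells of table $j+1$ followed by $t$ uniform cells of table $j$. All cells are independent.
- $W_j(t,A)$, for $0\le t<k$ and an interval $A\subseteq\{1,\dots,L\}$, is the law of
$$\big(z,\ r_1,\dots,r_t,\ (w_{j,i}(z,h))_{i\in A}\big).$$
Here $z,h,r_1,\dots,r_t$ are independent and uniform. The first cell belongs to table $j+1$ and the others to table $j$.

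Views that are equal as distributions are identified. In particular, by Lemma 2(3),

$$U_j(s,0)=U_{j+1}(0,s),\qquad W_j(t,\emptyset)=U_j(1,t),\qquad W_j(t,\{i\})=U_j(1,t+1). \tag{3.1}$$

Let $\mathcal V$ be the set of all views. Each step has $m^{O(1)}$ views, and each view belongs to at most two steps. Each view is uniform on its support, whose size is a power of $|Z|$.

**Variables.** For every view $\sigma$, tuple $c\in\operatorname{supp}\sigma$, and answer vector $a$ with one element of $\mathbb F_q$ per slot, introduce a variable $y_\sigma(c,a)$. Two groups of variables are removed, that is, fixed to zero:

- **(R1)** in $W_j(t,\{1,\dots,L\})$, those whose first answer differs from $\varphi_j$ applied to the first cell and the last $L$ answers;
- **(R2)** in $U_{J-1}(k,0)$, those with $a=(0,\dots,0)$.

The coordinates of our program are $x_\sigma(c,a)=y_\sigma(c,a)/\sqrt{|\operatorname{supp}\sigma|}$. Accordingly, we define

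$$\|y_\sigma\|^2=\mathbb E_{c\sim\sigma}\sum_a y_\sigma(c,a)^2,\qquad \|y\|^2=\sum_{\sigma\in\mathcal V}\|y_\sigma\|^2=\|x\|^2 .$$

**Penalty.** Write $\sigma\setminus i$ and $c\setminus i$ for deletion of slot $i$. A *link* of step $j$ is a pair $(\sigma,i)$ such that $\sigma$ and $\sigma\setminus i$ are both views of step $j$. Its penalty is

$$\mathbb E_{c\sim\sigma}\sum_{a'}\Big(y_{\sigma\setminus i}(c\setminus i,a')-\sum_{a:\ a\setminus i=a'}y_\sigma(c,a)\Big)^2. \tag{3.2}$$

Let $\mathcal R_j(y)$ be the sum of (3.2) over the links of step $j$, and let $\mathcal R=\sum_j\mathcal R_j$.

**The matrix and the linear term.** Put $K=kL(L+1)+k^2+k$. Let $G$ be the least power of $2$ with $G\ge1+K^2q^2J$. Let $\mu$ be the largest integer power of $4$ with $\mu\le1/(100G|\mathcal V|)$. Define the symmetric matrix $M_C$ by

$$x^TM_Cx=\|y\|^2+\mathcal R(y)/\mu. \tag{3.3}$$

Let $\mathcal I$ be the set of coordinates of the view $U_0(0,k)$. The vector $b(\xi)$ vanishes outside $\mathcal I$. At $(c,a)\in\mathcal I$, it equals $+1$ if $a$ lists the values of $P_0$ on $c$, and $-1$ otherwise.

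**Remark 2.** The matrix $M_C$ depends only on the wiring of $C$. The vector $b(\xi)$ depends only on the first table, so it is computed in depth $\mathrm{pl}(S)$ without running $C$.

## 4. Main Theory

We first show that the weight of the correct answers propagates through the construction. We then derive the two reductions and their consequences. The proofs are in the appendix.

Fix $\xi$. An answer is *right* if it equals the table entry of its cell, and *wrong* otherwise. For a set $B$ of slots of $\sigma$, define

$$y[\sigma;B]=\mathbb E_{c\sim\sigma}\sum_{a\text{ wrong exactly on }B}y_\sigma(c,a).$$

Let $\alpha_j=y[\sigma;\emptyset]$, where $\sigma$ is the view of $k$ independent uniform cells of table $j$.

**Lemma 3.** *For every $y\ge0$ and $0\le j<J$,*

$$\alpha_j\le\alpha_{j+1}+Kq\sqrt{\mathcal R_j(y)}+k\sqrt q\,e^{-k/L}\|y\|. \tag{4.1}$$

A tuple of $k$ cells has $q^k$ possible answer vectors, so converting (3.2) to total variation would lose a factor $q^{k/2}$. The proof avoids this loss by applying the link inequalities only to answers with at most two wrong slots.

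**Lemma 4.** *The matrix $M_C$ has dimension $2^{O(m^3\log m)}$ and $\mathrm{pl}(S)$-bit entries. For an absolute constant $c_1$,*

$$I\preceq M_C\preceq D^2m^{c_1}I.$$

*Moreover, there is a power of two $\Theta$, independent of $\xi$ and with $|\log\Theta|\le\mathrm{pl}(S)$, such that $x=\Phi_{M_C}(b(\xi))$ satisfies*

$$
\begin{aligned}
C(\xi)=0&\ \Longrightarrow\ \langle b(\xi),x\rangle\le\textstyle\sum_{i\in\mathcal I}x_i\le\Theta,\\
C(\xi)=1&\ \Longrightarrow\ \textstyle\sum_{i\in\mathcal I}x_i\ge\langle b(\xi),x\rangle\ge50\,\Theta .
\end{aligned}
$$

Replacing the constraint $x\ge0$ by an $\ell_1$ term gives the first reduction.

**Theorem 1.** *Let $C$ be a circuit of size $S$ and depth $D$ with one output. There are a matrix $M$ of dimension $\mathrm{qp}(S)$, a number $\Delta>0$, and a map $\xi\mapsto g(\xi)$ such that:*

1. *$M$ and $\Delta$ do not depend on $\xi$, and $I\preceq M\preceq D^2\,\mathrm{pl}(S)\,I$.*
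2. *All data are $\mathrm{pl}(S)$-bit numbers, and $g(\xi)$ is computed in size $\mathrm{qp}(S)$ and depth $\mathrm{pl}(S)$.*
3. *For every $\frac12$-solution $x$ of (1.1) with $g=g(\xi)$, we have $C(\xi)=1$ if and only if $\Psi(x)\le-\Delta$.*

A smaller condition number can be traded for a higher accuracy, at the same exchange rate as in Lemma 1.

**Theorem 2.** *Let $C$ be as in Theorem 1 and let $\kappa\ge3$. There are a matrix $I\preceq M\preceq\kappa I$ of dimension $\mathrm{qp}(S)$, an affine map $\xi\mapsto g(\xi)$, indices $i,i'$, a number $\Delta>0$, and an accuracy $\varepsilon$ with*

$$\log(1/\varepsilon)\le\Big(1+\frac{D}{\sqrt\kappa}\Big)\mathrm{pl}(S),$$

*such that the following holds. For every $\xi$ and every $\varepsilon$-solution $x$ of (1.1) with $g=g(\xi)$, we have $C(\xi)=1$ if and only if $x_i-x_{i'}\ge\Delta$. All data are $S\,\mathrm{pl}(S)$-bit numbers.*

By these theorems, a faster solver makes every circuit shallower. The new circuit can then be fed into the reduction again.

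**Theorem 3.** *The following statements are equivalent.*

1. *For some $\theta\ge0$ and $\delta>0$, a solver with preprocessing reaches accuracy $\varepsilon=2^{-\kappa^\theta}$ in depth $\tilde O(\kappa^{1/2+\theta-\delta})$.*
2. *For every $c>0$, every circuit of size $S$ and depth $D$ is equivalent to a circuit of size $\mathrm{qp}(S)$ and depth $D^c\,\mathrm{pl}(S)$.*
3. *For every $c>0$, there is a solver, deterministic and without preprocessing, of depth $\tilde O\big((\kappa\log(1/\varepsilon))^c\big)$.*

*In particular, the infimum of all $a\ge0$ for which $\frac12$-solutions can be found in depth $\tilde O(\kappa^a)$ is either $\frac12$ or $0$. It is the same with and without preprocessing.*

Finally, we return to the inner loop.

**Corollary 1.** *Under Assumption 1, statement 1 of Theorem 3 is false. Moreover, for every $\delta>0$, no parallel iterator has either of the following guarantees, with probability $2/3$ on every instance of (1.1):*

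1. *Its output satisfies (1.2) after $p=\tilde O(\kappa^{1/2-\delta})$ steps.*
2. *For every $p$, its output after $p$ steps satisfies $\Psi(x)-\Psi^\star\le\tilde O\big(\kappa\|x^\star\|^2/p^{2+\delta}\big)$.*

**Remark 3.**

1. Take every $f_i$ equal to the quadratic part of (1.1). Then $M$ is a perfect preconditioner, since the condition number of $f_i$ under $\|\cdot\|_M$ is $1$. Under Assumption 1, this does not improve the worst-case exponent of $\kappa$ in the parallel time for minimizing $F$.
2. The hard instances have quasi-polynomial dimension. The corollary does not restrict methods whose step count grows polynomially with $d$, such as interior point methods.

## 5. Conclusions and Future Work

We have shown that the $\ell_1$ subproblem with a fixed preconditioner can carry out any computation of depth about $\sqrt\kappa\log(1/\varepsilon)$, in quasi-polynomial dimension. Under Assumption 1, the exponent $1/2$ attained by FISTA is therefore optimal among parallel iterators, whatever is precomputed from $M$.

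Three questions remain. (a) Can the dimension in Theorem 1 be made polynomial in $S$? (b) Is there a comparable bound on total work, which would also cover coordinate methods? (c) Which structured preconditioners are too weak to encode circuits, yet strong enough to help the outer loop?

## A. Proof of Lemmas 1 and 2

We use the standard fact that sums, products, comparisons and majorities have circuits of polynomial size and logarithmic depth.

*Proof of Lemma 1.* If $\|g\|_\infty\le1$, then $x^\star=0$ and we output $0$. Otherwise $\|g\|_\infty\ge1+2^{-\beta}$, and minimizing along one coordinate gives $|\Psi^\star|\ge2^{-2\beta}/(2\kappa)$.

Run FISTA from $0$ with step size $1/\kappa$ and constant momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Since the smooth part is $1$-strongly convex and $\kappa$-smooth, Theorem 10.42 of Beck (2017) gives

$$\Psi(x_p)-\Psi^\star\le(1-\kappa^{-1/2})^p\big(|\Psi^\star|+\tfrac12\|x^\star\|^2\big).$$

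By (2.1), this is at most $\frac\varepsilon2|\Psi^\star|$ for $p=\lceil\sqrt\kappa\ln(4/\varepsilon)\rceil$.

The proximal gradient map is nonexpansive. With a rounding error of at most $r$ per step, the accumulated errors thus satisfy $r_{t+1}\le2r_t+r_{t-1}+r$, and so $r_p\le4^pr$. The iterates lie in a ball on which $\Psi$ is $2^{N^{O(1)}}$-Lipschitz. Hence $N^{O(1)}$ bits of precision keep the additional objective error below $\frac\varepsilon2|\Psi^\star|$. At this precision, each step has size $N^{O(1)}$ and depth $O(\log N)$. ∎

*Proof of Lemma 2.* Label the nodes of $C$ by $v\in\{0,1\}^m$, and treat unused labels as inputs fixed to $0$. For a gate $v$, let $l(v),r(v)$ be its predecessors and put $\chi(v)=1$. For an input, put $l(v)=r(v)=v$ and $\chi(v)=0$.

Let $X_0$ equal $\xi$ on the inputs and $0$ elsewhere, and define over $\mathbb F_q$

$$X_{i+1}(v)=\chi(v)+X_i(l(v))\,X_i(r(v)).$$

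The characteristic is $2$, so this rule preserves the inputs and applies NAND at the gates. Thus $X_D$ has the value $C(\xi)$ at the output node.

Let $\tilde X_i$ be the multilinear extension of $X_i$ to $\mathbb F_q^m$. Let $E(v,u,u')$ be the multilinear extension of the indicator of $\{u=l(v),\,u'=r(v)\}$. Let $E_0$ be that of $\chi(v)$ times this indicator. Then

$$\tilde X_{i+1}(v)=\sum_{u,u'\in\{0,1\}^m}\Big[E_0(v,u,u')+E(v,u,u')\tilde X_i(u)\tilde X_i(u')\Big], \tag{A.1}$$

because both sides are multilinear in $v$ and agree on $\{0,1\}^m$.

The tables are functions of $z=(v,u,u')$. Start with $P_0(z)=\tilde X_0(v)$. After the table $\tilde X_i(v)$, for $i<D$, place the bracket in (A.1). Then place $2m$ further tables, each obtained from the previous one by summing one more of the last $2m$ variables over $\{0,1\}$. The last of these is $\tilde X_{i+1}(v)$. After $\tilde X_D$, append the constant table $C(\xi)$. This gives $P_0,\dots,P_J$, and item 1 holds because $\tilde X_0$ is linear in $\xi$.

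Every table is a polynomial of total degree at most $5m$. Every entry $P_{j+1}(z)$ is a fixed function of $z$ and of two entries $P_j(z')$ and $P_j(z'')$, whose positions depend only on $C$, $j$ and $z$.

Choose distinct nonzero $\theta_1,\dots,\theta_{5m+1}\in\mathbb F_q$. The polynomial $\theta\mapsto P_j(z'+\theta h)$ has degree at most $5m$. By interpolation, $P_j(z')$ is therefore a fixed linear combination of the values $P_j(z'+\theta_ih)$. The same holds for $z''$. Taking the $w_{j,i}(z,h)$ to be the $L$ points $z'+\theta_ih$ and $z''+\theta_ih$ proves items 2 and 3. ∎

## B. Proof of Lemma 3

Fix $j$, drop it from the names of the views, and put $\rho=q\sqrt{\mathcal R_j(y)}$.

Let $(\sigma,i)$ be a link of step $j$, and let $B$ be a set of at most two slots other than $i$. For each $c$, at most $q^2$ vectors $a'$ are wrong exactly on $B$. Sum the residuals in (3.2) over these vectors, average over $c$, and apply Cauchy–Schwarz. This gives

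$$\big|\,y[\sigma\setminus i;B]-y[\sigma;B]-y[\sigma;B\cup\{i\}]\,\big|\le\rho. \tag{B.1}$$

Since $y\ge0$, it follows that

$$y[\sigma;B]\le y[\sigma\setminus i;B]+\rho. \tag{B.2}$$

*Step 1: a wrong answer in table $j+1$ forces wrong answers in table $j$.* Define

$$f_t=y[U(1,t);\{\text{first}\}],\qquad f'_t=y[U(1,t+1);\{\text{first},\text{last}\}].$$

Fix $0\le t<k$. For $0\le i\le L$, let $H_i=y[W(t,\{1,\dots,i\});\{\text{first}\}]$. By (3.1), $H_0=f_t$. Also $H_L=0$, since by Lemma 2(2) every variable in that sum was removed in (R1).

For $i\ge1$, applying (B.1) to the last slot gives

$$H_{i-1}\le H_i+y[W(t,\{1,\dots,i\});\{\text{first},\text{last}\}]+\rho .$$

In the middle term, delete the slots of $w_{j,1},\dots,w_{j,i-1}$ in this order, using (B.2) each time. Every intermediate index set is an interval, so each deletion is a link. We arrive at $W(t,\{i\})=U(1,t+1)$. Hence $H_{i-1}\le H_i+f_t'+i\rho$. Summing over $i$ yields

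$$f_t\le Lf'_t+L^2\rho. \tag{B.3}$$

*Step 2: geometric decay.* Applying (B.1) to the last slot of $U(1,t+1)$ gives $f_{t+1}+f'_t\le f_t+\rho$. Together with (B.3), this implies

$$f_{t+1}\le(1-1/L)f_t+(L+1)\rho .$$

By Cauchy–Schwarz, $f_0\le\sqrt q\,\|y\|$. Therefore

$$f_k\le\sqrt q\,e^{-k/L}\|y\|+L(L+1)\rho. \tag{B.4}$$

*Step 3: moving the sample to the next table.* For $1\le s\le k$, apply (B.1) to the first slot of $U(s,k)$:

$$y[U(s-1,k);\emptyset]\le y[U(s,k);\emptyset]+y[U(s,k);\{\text{first}\}]+\rho .$$

Deleting the other $s-1$ cells of table $j+1$ by (B.2) bounds the middle term by $f_k+(s-1)\rho$. Summing over $s$, we get

$$\alpha_j=y[U(0,k);\emptyset]\le y[U(k,k);\emptyset]+kf_k+k^2\rho .$$

Deleting the $k$ cells of table $j$ by (B.2) gives $y[U(k,k);\emptyset]\le\alpha_{j+1}+k\rho$. Substituting (B.4) proves (4.1). ∎

## C. Proof of Lemma 4 and Theorem 1

*Proof of Lemma 4.* There are $Jm^{O(1)}$ views, each of length at most $2k+L$. The dimension is thus at most

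$$|\mathcal V|\,(q|Z|)^{2k+L}=2^{O(m^3\log m)}.$$

All support sizes are powers of $4$. In the coordinates $x$, the penalty $\mathcal R$ is therefore a sum of $\mathrm{qp}(S)$ squares of linear forms whose nonzero coefficients are signed powers of two with $\mathrm{pl}(S)$ bits. So $M_C$ has $\mathrm{pl}(S)$-bit entries.

The penalty (3.2) is at most $2\|y_{\sigma\setminus i}\|^2+2q\|y_\sigma\|^2$, and each view occurs in $m^{O(1)}$ links. Hence $\mathcal R(y)\le m^{O(1)}\|y\|^2$. Since $1/\mu\le400G|\mathcal V|\le D^2m^{O(1)}$, the spectral bounds follow from (3.3).

Next we fix $c_0$ so that

$$Jk\sqrt q\,e^{-k/L}\le\sqrt\mu. \tag{C.1}$$

This is possible because $D\le2^m$ and $L\le11m$. Indeed, the ratio of the two sides is at most $4^m(c_0m)^{O(1)}e^{-c_0m/11}$, which is below $1$ for all $m\ge2$ once $c_0$ is large.

Let $\mathcal E(y)=\mu\|y\|^2+\mathcal R(y)$, and let $\omega=\sum_{B\ne\emptyset}y[U_0(0,k);B]$. Writing $b=b(\xi)$, we have

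$$\alpha_0-\omega=|Z|^{-k/2}\langle b,x\rangle,\qquad \alpha_0+\omega=|Z|^{-k/2}\sum_{i\in\mathcal I}x_i. \tag{C.2}$$

From now on, let $y$ minimize $\frac12\mathcal E-(\alpha_0-\omega)$ over $y\ge0$. Optimality along the ray through $y$ gives $\mathcal E(y)=\alpha_0-\omega$. The minimum value is thus $-(\alpha_0-\omega)/2$, and $0\le\omega\le\alpha_0$.

Suppose that $C(\xi)=0$. Then $\alpha_J=0$ by (R2). Summing (4.1) over $j$, and using (C.1) and Cauchy–Schwarz, we obtain

$$\alpha_0\le Kq\sqrt{J\mathcal R(y)}+\sqrt\mu\,\|y\|\le\sqrt{G\,\mathcal E(y)}\le\sqrt{G\alpha_0}.$$

Hence $\alpha_0\le G$ and $\alpha_0+\omega\le2G$.

Suppose that $C(\xi)=1$. Let $y^\circ_\sigma(c,a)$ be $1$ if all answers are right and $0$ otherwise. By Lemma 2, $y^\circ$ vanishes on the variables removed in (R1) and (R2). It has $\mathcal R(y^\circ)=0$ and $\|y^\circ\|^2=|\mathcal V|$, and its value of $\alpha_0-\omega$ is $1$. Its best multiple has objective value $-1/(2\mu|\mathcal V|)$. The minimizer therefore satisfies

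$$\alpha_0-\omega\ge\frac1{\mu|\mathcal V|}\ge100G .$$

By (3.3), (C.2) and homogeneity, the $x$-coordinates of the minimizer are $\Phi_{M_C}(b)/(\mu|Z|^{k/2})$. The lemma follows with $\Theta=2G\mu|Z|^k$. ∎

The next lemma turns a nonnegativity constraint into an $\ell_1$ term.

**Lemma 5.** *Let $M\succeq I$, and let $\tau>0$ satisfy $\tau\|M\|\|b\|\le1$. For $g=\mathbf 1+\tau b$, problem (1.1) has*

$$x^\star=\tau\Phi_M(b),\qquad \Psi^\star=-\tfrac{\tau^2}2\langle b,\Phi_M(b)\rangle .$$

*Proof.* Put $x=\tau\Phi_M(b)$ and $r=Mx-\tau b$. Then $x\ge0$, $r\ge0$, and $x_ir_i=0$ for every $i$. Also $\|r\|\le\tau(\|M\|+1)\|b\|\le2$. Hence $g-Mx=\mathbf 1-r\in\partial\|x\|_1$, so $x$ is optimal. The value follows from (2.1). ∎

*Proof of Theorem 1.* Take $M=M_C$. Let $\tau$ be the largest power of two with $\tau\|M\|\sqrt d\le1$. Set $g(\xi)=\mathbf 1+\tau b(\xi)$ and $\Delta=\tau^2\Theta$. Items 1 and 2 follow from Lemma 4 and Lemma 2(1).

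For item 3, combine Lemmas 4 and 5. If $C(\xi)=0$, then $\Psi\ge-\Delta/2$ everywhere. If $C(\xi)=1$, then $\Psi^\star\le-25\Delta$, so every $\frac12$-solution has $\Psi(x)\le-12\Delta$. ∎

## D. Proof of Theorem 2

We build a feedforward network that evaluates $C$ and tolerates small perturbations. We then realize the whole network as one quadratic program.

*Step 1: the network.* A *unit* $u$ has a level $\ell(u)$, a matrix $M_u\succeq I$, and an output

$$v_u=\Phi_{M_u}\Big(h_u+\sum_{u':\,\ell(u')<\ell(u)}A_{uu'}v_{u'}+e_u\Big). \tag{D.1}$$

Here $e_u$ is a perturbation with entries in $[-\zeta,\zeta]$, where $\zeta\le1/24$. There are two kinds of units.

A *latch* has two coordinates and $M_u=I$. Its unperturbed argument is $(s-1,s-2)$, where $s$ is an affine function of $\xi$ and of earlier outputs. Its *value* is its first coordinate minus its second. The value is $0$ if $s\le\frac12$, and it is within $2\zeta$ of $1$ if $s\ge\frac52$. We say that a latch *holds* a bit if its value is within $2\zeta$ of that bit.

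A latch with $s=3\xi_i$ holds $\xi_i$. If two latches with values $a,a'$ hold bits, then a latch with $s=6-3a-3a'$ holds their NAND, because $12\zeta\le\frac12$.

A *block* evaluates a subcircuit $C'$, padded to size $S$, whose inputs $\xi'$ are held by latches. It is assembled as follows.

1. Use $\mathrm{pl}(S)$ levels of NAND latches, with final values $a_i$, to hold the bits $(b_i(\xi')+1)/2$ for $i\in\mathcal I$.
2. Add a unit $u$ with matrix $M_{C'}$, of dimension $d_u$. Its unperturbed argument is $2a_i-1$ on $\mathcal I$ and $0$ elsewhere.
3. Add a latch with $s=\sum_{i\in\mathcal I}(v_u)_i/(4\Theta)$.

The argument of $u$ differs from $b(\xi')$ by at most $5\zeta$ in each coordinate. Since $\Phi_{M_{C'}}$ is $1$-Lipschitz, the sum over $\mathcal I$ changes by at most $5\zeta d_u$. Choose $\zeta=1/\mathrm{qp}(S)$ so that $5\zeta d_u\le\Theta$ in every block. By Lemma 4, the last latch then has $s\le\frac12$ if $C'(\xi')=0$, and $s\ge\frac{49}4$ otherwise. It therefore holds $C'(\xi')$.

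Let $D_0=\lfloor\sqrt{\kappa/(3m^{c_1})}\rfloor$. If $D_0=0$, then $\kappa\le\mathrm{pl}(S)$, and we evaluate $C$ with latches alone. Otherwise, a gate at depth in $(tD_0,(t+1)D_0]$ is computed from nodes at depth at most $tD_0$ by a subcircuit of depth at most $D_0$. We use one block for each gate.

In both cases, the network has total dimension $d=\mathrm{qp}(S)$, and every unit satisfies $M_u\preceq\frac\kappa3I$. The number of levels is

$$\Lambda\le(1+D/\sqrt\kappa)\,\mathrm{pl}(S).$$

By induction on the level, every latch holds the correct bit for every $e\in[-\zeta,\zeta]^d$. Consequently, all entries of all $v_u$, $h_u$ and $A_{uu'}$ are bounded in magnitude by some $R=\mathrm{qp}(S)$, uniformly in $e$ and $\xi$.

*Step 2: one quadratic program.* Let $\eta$ be the largest power of two with $\eta\le\zeta/(dR^2)$, where we take $R\ge1$. Let $\hat A$ be the block matrix with blocks $\eta^{\ell(u)-\ell(u')}A_{uu'}$ for $\ell(u')<\ell(u)$, and zero blocks elsewhere. Then $\|\hat A\|\le\eta dR\le\frac14$. Define

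$$M=2\big(\operatorname{diag}(M_u)-\hat A-\hat A^T\big),\qquad b_u=2\eta^{\ell(u)}h_u .$$

We have $I\preceq M\preceq(\frac{2\kappa}3+1)I\preceq\kappa I$, and also $\|M\|\le\mathrm{qp}(S)$. The matrix is independent of $\xi$, and $b$ is affine in $\xi$.

Write $x_u=\eta^{\ell(u)}v_u$. The complementarity conditions for $x=\Phi_M(b)$ can be read one unit at a time. By homogeneity, they say exactly that (D.1) holds with

$$e_u=\sum_{u':\,\ell(u')>\ell(u)}\eta^{2(\ell(u')-\ell(u))}A_{u'u}^Tv_{u'}. \tag{D.2}$$

Given $e\in[-\zeta,\zeta]^d$, compute $v$ by (D.1), and then a new $e$ by (D.2). This map is continuous. It sends the cube into itself, because $\eta^2dR^2\le\zeta$. By Brouwer's theorem it has a fixed point, and the corresponding $x$ equals $\Phi_M(b)$. Thus the output latch of this solution holds $C(\xi)$, and $\|\Phi_M(b)\|\le R\sqrt d$.

*Step 3: reading the output.* Apply Lemma 5 with a power of two $\tau=1/\mathrm{qp}(S)$ that is valid for all $\xi$. Let $i,i'$ be the coordinates of the output latch, and let $\ell\le\Lambda$ be its level.

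By strong convexity and (2.1), every $\varepsilon$-solution $x$ satisfies

$$\|x-x^\star\|^2\le\varepsilon\|x^\star\|_M^2\le\varepsilon\|M\|\tau^2R^2d .$$

Take $\varepsilon$ to be the largest power of two with $\varepsilon\le\eta^{2\Lambda}/(16\|M\|R^2d)$. Then $\log(1/\varepsilon)\le\Lambda\,\mathrm{pl}(S)$, and

$$\Big|\frac{x_i-x_{i'}}{\tau\eta^{\ell}}-C(\xi)\Big|\le\frac{\sqrt2}4+2\zeta<\frac12 .$$

The theorem follows with $\Delta=\tau\eta^\ell/2$. All data have $\Lambda\,\mathrm{pl}(S)\le S\,\mathrm{pl}(S)$ bits. ∎

## E. Proof of Theorem 3 and Corollary 1

*Proof of Theorem 3.* **(1 ⇒ 2).** We may assume $\delta<\frac12$. Output bits can be treated in parallel, so let $C$ have one output.

If $\theta=0$, apply Theorem 1. If $\theta>0$, apply Theorem 2 with $\kappa=D^{2/(2\theta+1)}\,\mathrm{pl}(S)$. In this case

$$1+D/\sqrt\kappa\le2D^{2\theta/(2\theta+1)} .$$

A large enough polylogarithmic factor in $\kappa$ therefore makes $2^{-\kappa^\theta}$ at most the accuracy that Theorem 2 requires.

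In both cases $\kappa\le D^{2/(2\theta+1)}\,\mathrm{pl}(S)$ and $N=\mathrm{qp}(S)$. The matrix $M$ does not depend on $\xi$, so one solver circuit serves all inputs. Compose the computation of $g(\xi)$, this solver, and the final test in exact arithmetic. The result computes $C(\xi)$ with probability at least $2/3$. It has size $\mathrm{qp}(S)$ and depth

$$D^{\gamma}\,\mathrm{pl}(S),\qquad \gamma=1-\frac{2\delta}{2\theta+1}\in(0,1).$$

The majority of $O(S)$ independent copies errs with probability below $2^{-S}$ on each input. There are at most $2^S$ inputs, so some fixed choice of the random bits is correct on all of them (Adleman, 1978). We obtain a deterministic circuit with bounds of the same form.

Now apply the same transformation to the new circuit, $r$ times in total. For fixed $r$, the size remains $\mathrm{qp}(S)$, and the depth is at most $D^{\gamma^r}\mathrm{pl}(S)$. Choose $r$ with $\gamma^r\le c$.

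**(2 ⇒ 3).** Apply statement 2 to the circuits of Lemma 1.

**(3 ⇒ 1).** Take $\theta=0$ and $c=\delta=\frac14$.

Finally, the infimum in the theorem is at most $\frac12$ by Lemma 1. If it is smaller, with or without preprocessing, then statement 1 holds. By statement 3, it is then $0$ in both models. ∎

*Proof of Corollary 1.* Every language in $\mathsf P$ has circuits of polynomial size, and hence of polynomial depth. Statement 2 of Theorem 3 would give it circuits of size $\mathrm{qp}(\nu)$ and depth $O(\nu^c)$ for every $c>0$. This contradicts Assumption 1, so statement 1 is false.

It remains to show that each guarantee yields a $\frac12$-solution after $\tilde O(\kappa^{a})$ steps, for some $a<\frac12$. Unrolling these steps would then give statement 1 with $\theta=0$.

For the first guarantee, (1.2) says that $-Me\in\partial\Psi(x)$. Since $\Psi$ is $1$-strongly convex under $\|\cdot\|_M$,

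$$\|x-x^\star\|_M\le\|e\|_M,\qquad \Psi(x)-\Psi^\star\le\tfrac12\|e\|_M^2 .$$

The first inequality gives $8\|e\|_M\le\|x\|_M\le\|x^\star\|_M+\|e\|_M$, so $\|e\|_M\le\|x^\star\|_M/7$. By the second inequality and (2.1), $x$ is a $\frac1{49}$-solution.

For the second guarantee, (2.1) gives $\|x^\star\|^2\le2|\Psi^\star|$. Hence $p=\tilde O(\kappa^{1/(2+\delta)})$ steps produce a $\frac12$-solution. ∎
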